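# A short proof of the learning curves of the Elo algorithm in round-robin tournaments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zanco, Szczecinski, Kuhn, and Seara derived closed-form learning curves for the Elo algorithm, covering the mean ratings, the mean-square deviation, the variance, and the mean loss. This paper proves those curves under the same hypotheses from two scalar observations. A game changes only the gap between the errors of the two opponents, and a uniformly drawn game involves, on average, a fraction $1/(M-1)$ of the squared error of an $M$-team league. No correlation matrix, Fisher matrix, or matrix expansion is needed. The curves rely on a decoupling hypothesis that cannot simply be dropped. For the unapproximated algorithm, the same proof gives explicit error bounds without that hypothesis.

## 1. Introduction

The Elo algorithm [1] rates teams by transferring points from the loser of each game to the winner. Under the Bradley–Terry model [2], it is a stochastic gradient method with a constant step size. Its users therefore need to know how quickly the ratings approach the true skills and how much noise remains.

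Several works treat the nonlinear dynamics. Jabin and Junca [3] study a mean-field limit, and Aldous [4] studies convergence to a stationary law. Olesker-Taylor and Zanetti [5] bound the error of a projected variant, Cortez and Tossounian [6] prove exponential convergence to stationarity, and Nozawa [7] considers rating-based matching. Closed-form learning curves were obtained by Zanco et al. [8] and are applied and extended in [9]. We know of no derivation of these curves other than the one in [8].

That paper has no numbered theorem. Its main result is the set of formulas in [8, Secs. 3.3–3.6], obtained by approximating the loss by a quadratic and decoupling its curvature from the estimation error. We state this result as Theorem 1, with the approximations written as hypotheses. Our purposes are to

i) prove all these formulas, for every league size, step size, and number of games, by following one scalar per game;

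ii) isolate the role of the decoupling hypothesis; and

iii) bound the error of the formulas when neither approximation is made.

The ingredients are classical. Identity (12) below is the energy-conservation relation of adaptive filtering [10], specialized to a pairwise update. Without noise, the error recursion is a partial version of the averaging process [11]. Related one-step calculations for Elo appear in [5–7]. Our contribution is to obtain the whole result of [8] from this relation and one counting identity, together with the bounds in iii).

Section 2 fixes the model, and Section 3 states and proves Theorem 1. Section 4 compares the two derivations and examines the hypotheses. Section 5, which is not needed for Theorem 1, treats the unapproximated algorithm. Section 6 concludes.

Vectors are in boldface, $\|\cdot\|$ is the Euclidean norm, and $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. A vector is *zero-sum* if its entries add up to zero.

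## 2. Problem statement

### 2.1. Rating model

Consider $M\ge2$ teams with true skills $\boldsymbol\theta^*\in\mathbb R^M$. In game $k=0,1,\dots$, team $i_k$ hosts team $j_k$. The scheduling vector $\boldsymbol x_k$ has entry $1$ at $i_k$, entry $-1$ at $j_k$, and zeros elsewhere. With home-field advantage $\eta$, the log-odds of a home win are

$$\zeta_k=\boldsymbol x_k^{\mathsf T}\boldsymbol\theta^*+\eta. \tag{1}$$

The outcome is $y_k=1$ for a home win and $y_k=0$ otherwise. We write

$$\sigma(z)=\frac1{1+\exp(-z)},\qquad \mathcal L=\sigma'=\sigma(1-\sigma),\qquad \lambda(y,z)=\ln(1+\exp z)-yz.$$

Here $\lambda$ is the negative log-likelihood. Its first two derivatives in $z$ are $\sigma(z)-y$ and $\mathcal L(z)$.

### 2.2. Rating algorithm

For ratings $\boldsymbol\theta_k$, define the error and the *gap* between the opponents' errors by

$$\boldsymbol e_k=\boldsymbol\theta_k-\boldsymbol\theta^*,\qquad u_k=\boldsymbol x_k^{\mathsf T}\boldsymbol e_k .$$

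The Elo update with step size $\beta>0$, and the loss it incurs, are

$$\boldsymbol\theta_{k+1}=\boldsymbol\theta_k+\beta[y_k-\sigma(\zeta_k+u_k)]\boldsymbol x_k,\qquad \ell_k=\lambda(y_k,\zeta_k+u_k). \tag{2}$$

The mean-square deviation (MSD), the squared bias, and the total variance are

$$d_k=\mathbb E\|\boldsymbol e_k\|^2,\qquad b_k=\mathbb E\big\|\mathbb E[\boldsymbol e_k\mid\boldsymbol\theta^*]\big\|^2,\qquad \omega_k=\mathbb E\big\|\boldsymbol e_k-\mathbb E[\boldsymbol e_k\mid\boldsymbol\theta^*]\big\|^2 .$$

## 3. Proposed stochastic analysis

We first collect the hypotheses of [8] and state the result. The complete proof then occupies Sections 3.3–3.5.

### 3.1. Assumptions

**A.1** The initial ratings are $\boldsymbol\theta_0=\boldsymbol 0$. The vector $\boldsymbol\theta^*$ is zero-sum, with $d_0=\mathbb E\|\boldsymbol\theta^*\|^2<\infty$.

**A.2** The pair $(i_k,j_k)$ is uniform over the ordered pairs of distinct teams, independently of $\boldsymbol\theta^*$ and the earlier games.

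**A.3** Given $\boldsymbol\theta^*$, the earlier games, $\boldsymbol x_k$, and $\zeta_k$, the outcome $y_k$ is Bernoulli with mean $\sigma(\zeta_k)$. The law of $\zeta_k$ does not depend on $k$, as is automatic under (1).

The curves involve three constants:

$$\overline h=\mathbb E\,\mathcal L(\zeta_k),\qquad \overline{h^2}=\mathbb E\,\mathcal L^2(\zeta_k),\qquad \ell_{\min}=\mathbb E\,\lambda(y_k,\zeta_k). \tag{3}$$

In [8], the skills are independent $\mathcal N(0,v)$ variables, so that $\zeta_k\sim\mathcal N(\eta,2v)$. Appendix A recovers the approximations of (3) given there for this case.

The derivation in [8] uses both the zero-sum property and $d_0=Mv$. Centering independent skills gives $d_0=(M-1)v$ instead. We leave $d_0$ free, which covers both conventions.

### 3.2. Quadratic approximation and statement of the result

Put $g_k=y_k-\sigma(\zeta_k)$ and $h_k=\mathcal L(\zeta_k)$. Expanding (2) in $u_k$ gives the model analyzed in [8]:

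$$\boldsymbol e_{k+1}=\boldsymbol e_k+\beta(g_k-h_ku_k)\boldsymbol x_k, \tag{4}$$

$$\tilde\ell_k=\lambda(y_k,\zeta_k)-g_ku_k+\tfrac12h_ku_k^2. \tag{5}$$

The last hypothesis consists of exactly the three substitutions made in [8, Secs. 3.3 and 3.4].

**A.4** (Decoupling.) For every $k$,

$$\mathbb E[h_ku_k\boldsymbol x_k\mid\boldsymbol\theta^*]=\overline h\,\mathbb E[u_k\boldsymbol x_k\mid\boldsymbol\theta^*],\qquad \mathbb E[h_ku_k^2]=\overline h\,\mathbb E u_k^2,\qquad \mathbb E[h_k^2u_k^2]=\overline{h^2}\,\mathbb E u_k^2 .$$

Define

$$\alpha_1=1-\frac{2\beta\overline h}{M-1},\qquad \alpha_2=1-\frac{4\beta(\overline h-\beta\overline{h^2})}{M-1},\qquad d_\infty=\frac{\beta\overline h\,(M-1)}{2(\overline h-\beta\overline{h^2})}. \tag{6}$$

**Theorem 1** (learning curves of [8]). *Let $\boldsymbol e_k=\boldsymbol\theta_k-\boldsymbol\theta^*$ follow (4), with any log-odds $\zeta_k$ for which A.1–A.4 hold. Then, for all $M\ge2$, $\beta>0$, and $k\ge0$,*

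$$\mathbb E[\boldsymbol\theta_k\mid\boldsymbol\theta^*]=(1-\alpha_1^k)\,\boldsymbol\theta^*, \tag{7}$$

$$d_k=\alpha_2^kd_0+(1-\alpha_2^k)\,d_\infty, \tag{8}$$

$$b_k=\alpha_1^{2k}d_0,\qquad \omega_k=(\alpha_2^k-\alpha_1^{2k})\,d_0+(1-\alpha_2^k)\,d_\infty, \tag{9}$$

$$\mathbb E\,\tilde\ell_k=\ell_{\min}+\frac{\overline h}{M-1}\,d_k. \tag{10}$$

*If $\alpha_2=1$, the term $(1-\alpha_2^k)d_\infty$ is to be read as $2\beta^2\overline h\,k$.*

### 3.3. Reduction to the gap

Since $g_k$ and $h_k$ are bounded, all second moments below are finite.

*Effect of one game.* The update (4) preserves the sum $s_k$ of the two opponents' errors and leaves all other errors unchanged. In particular, $\boldsymbol e_k$ stays zero-sum. Only the gap moves, and its new value is

$$u_k^+=(1-2\beta h_k)\,u_k+2\beta g_k. \tag{11}$$

The opponents' squared errors add up to $(s_k^2+u_k^2)/2$, so

$$\|\boldsymbol e_{k+1}\|^2=\|\boldsymbol e_k\|^2+\tfrac12\big[(u_k^+)^2-u_k^2\big]. \tag{12}$$

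By A.3, given everything that precedes the outcome, $g_k$ has mean zero and variance $\mathcal L(\zeta_k)$.

*Effect of the random pairing.* Let $\boldsymbol a$ be a fixed zero-sum vector. Entry $m$ of $(\boldsymbol x_k^{\mathsf T}\boldsymbol a)\boldsymbol x_k$ is $a_m-a_n$ if team $m$ meets team $n$, and zero if $m$ does not play. Each meeting has probability $2/[M(M-1)]$, and $\sum_n(a_m-a_n)=Ma_m$. Hence

$$\mathbb E\big[(\boldsymbol x_k^{\mathsf T}\boldsymbol a)\boldsymbol x_k\big]=\frac{2}{M-1}\,\boldsymbol a. \tag{13}$$

By A.2, we may condition on $\boldsymbol\theta^*$ and the earlier games and take $\boldsymbol a=\boldsymbol e_k$. Averaging the result, and also its inner product with $\boldsymbol e_k$, gives

$$\mathbb E[u_k\boldsymbol x_k\mid\boldsymbol\theta^*]=\frac{2}{M-1}\,\mathbb E[\boldsymbol e_k\mid\boldsymbol\theta^*],\qquad \mathbb E u_k^2=\frac{2}{M-1}\,d_k. \tag{14}$$

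### 3.4. Mean behavior and mean-square deviation of the skills

Average (4), and average (12) using (11). Every term linear in $g_k$ vanishes, leaving

$$\mathbb E[\boldsymbol e_{k+1}\mid\boldsymbol\theta^*]=\mathbb E[\boldsymbol e_k\mid\boldsymbol\theta^*]-\beta\,\mathbb E[h_ku_k\boldsymbol x_k\mid\boldsymbol\theta^*], \tag{15}$$

$$d_{k+1}=d_k-2\beta\,\mathbb E\big[h_k(1-\beta h_k)u_k^2\big]+2\beta^2\overline h. \tag{16}$$

By A.4 and (14), these become

$$\mathbb E[\boldsymbol e_{k+1}\mid\boldsymbol\theta^*]=\alpha_1\mathbb E[\boldsymbol e_k\mid\boldsymbol\theta^*],\qquad d_{k+1}=\alpha_2d_k+2\beta^2\overline h. \tag{17}$$

Iterating from $\boldsymbol e_0=-\boldsymbol\theta^*$ proves (7) and (8).

### 3.5. Variance of the skills and mean loss

Equation (7) gives $b_k=\alpha_1^{2k}d_0$, and orthogonality of conditional expectation gives $\omega_k=d_k-b_k$. This proves (9). Averaging (5) gives $\mathbb E\tilde\ell_k=\ell_{\min}+\frac12\mathbb E[h_ku_k^2]$, which is (10) by A.4 and (14). ∎

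## 4. Discussion

### 4.1. Comparison with the original derivation

The derivation in [8] computes the autocorrelation matrix of the schedule entry by entry. For the mean, it constructs the Fisher information matrix and replaces it by its average. For the MSD, it expands a matrix recursion into six terms and evaluates five expectations separately.

Here, the count (13) replaces the matrix calculations, and the second moment of the scalar (11) replaces the expansion. The count is exact for every $M$.

The proof also explains the constants. With $\rho=1-2\beta\mathcal L(\zeta_k)$, both rates come from one formula:

$$1-\alpha_p=\frac{1-\mathbb E\rho^p}{M-1},\qquad p=1,2. \tag{18}$$

For two teams, (11) is a scalar autoregression with rates $\mathbb E\rho$ and $\mathbb E\rho^2$. A larger league has the same decrements divided by $M-1$.

### 4.2. Time constants and improvement over initialization

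By (18), the time constants $-1/\ln\alpha_p$ are approximately $(M-1)/(1-\mathbb E\rho^p)$ when $\alpha_p$ is close to one. Moreover, $\alpha_2\ge0$, and $\alpha_2<1$ exactly when $\beta<\overline h/\overline{h^2}$. In that case $(\mathbb E\rho)^2\le\mathbb E\rho^2<1$, so $|\alpha_1|<1$ and both curves converge.

Next, (17) gives $d_k-d_0=(d_1-d_0)\sum_{l<k}\alpha_2^l$. Thus, for $k\ge1$ and $d_0>0$, we have $d_k<d_0$ if and only if $d_1<d_0$, that is,

$$\beta<\left[\frac{M-1}{2d_0}+\frac{\overline{h^2}}{\overline h}\right]^{-1}.$$

With $d_0=Mv$, this is the condition of [8, Sec. 4.4]. The approximate optimum step size of [8, Sec. 4.5] includes an empirical adjustment, and we make no claim about it.

### 4.3. Meaning of the decoupling hypothesis

Assumption A.4 is a version of the independence assumptions customary in adaptive filtering. It holds exactly if, instead of using (1), we draw each $\zeta_k$ from $\mathcal N(\eta,2v)$ independently of the skills, the schedule, and the earlier games. This gives a process whose learning curves are exactly those of Theorem 1, for any $v$, $\eta$, and $d_0$.

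Under (1), however, the formulas are not identities. Take centered Gaussian skills with $v>0$, and let $\eta=0$ and $\beta\le2$.

- For the linearized recursion (4), $u_0=-\zeta_0$, so $h_0(1-\beta h_0)$ is a strictly decreasing function of $u_0^2$. Their covariance is negative, and (16) shows that $d_1$ exceeds the value in (8).
- For the Elo update (2), the entries of $\boldsymbol\theta_1$ are bounded by $\beta$, whereas $(1-\alpha_1)\boldsymbol\theta^*$ is unbounded. Hence (7) fails.

For Elo itself, the formulas can therefore hold only up to an error, which we now bound.

## 5. Application to the unapproximated algorithm

Let $\hat d_k$ denote the right-hand side of (8), and put $\hat\ell_k=\ell_{\min}+\overline h\,\hat d_k/(M-1)$.

**Theorem 2.** *Let $\boldsymbol\theta_k$ follow the Elo update (2) under (1) and A.1–A.3, with $0<\beta\le2$. Let $\boldsymbol\theta^*$ be obtained by centering independent $\mathcal N(0,v)$ skills. With $\varepsilon_k^2=v+\beta^2(1+k/M)$,*

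$$\big\|\mathbb E[\boldsymbol\theta_k\mid\boldsymbol\theta^*]-(1-\alpha_1^k)\boldsymbol\theta^*\big\|_{L^2}\le\frac{\sqrt{M-1}}{\overline h}\,\varepsilon_k^2,$$

$$|d_k-\hat d_k|\le\frac{2(M-1)}{\overline h}\,\varepsilon_k^3,\qquad |\mathbb E\ell_k-\hat\ell_k|\le3\varepsilon_k^3 .$$

*Proof.* By Taylor's formula, the Elo update and loss satisfy (4) and (5) exactly if $h_k$ is replaced, respectively, by

$$h_k'=\int_0^1\mathcal L(\zeta_k+tu_k)\,dt,\qquad h_k''=2\int_0^1(1-t)\,\mathcal L(\zeta_k+tu_k)\,dt .$$

Both lie in $[0,1/4]$ and are determined before the outcome. Hence (11)–(16), which do not use A.4, hold with $h_k'$. Since $|\mathcal L'|\le1/(6\sqrt3)<1/10$, both quantities are within $|u_k|/20$ of $\mathcal L(\zeta_k)$. Appendix B shows that

$$\mathbb Eu_k^2\le2\varepsilon_k^2,\qquad \mathbb Eu_k^4\le48\,\varepsilon_k^4. \tag{19}$$

*Size of the neglected terms.* Put $\psi(h)=h(1-\beta h)$, which is 1-Lipschitz on $[0,1/4]$. Let $\overline\psi=\overline h-\beta\overline{h^2}$, and note that $\overline\psi\ge\overline h/2$. Let $D_k$ be any of

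$$h_k'-\overline h,\qquad \psi(h_k')-\overline\psi,\qquad h_k''-\overline h .$$

For an independent copy $\zeta'$ of $\zeta_k$, we have $\mathbb E(\zeta_k-\zeta')^4=48v^2$. The triangle and Jensen inequalities give

$$\|D_k\|_{L^4}\le\tfrac1{20}\|u_k\|_{L^4}+\tfrac1{10}\|\zeta_k-\zeta'\|_{L^4}\le\tfrac3{20}\,48^{1/4}\varepsilon_k .$$

By Cauchy–Schwarz and (19),

$$\|D_ku_k\|_{L^2}\le\sqrt2\,\varepsilon_k^2,\qquad \big|\mathbb E[D_ku_k^2]\big|\le2\varepsilon_k^3. \tag{20}$$

Note also that $\varepsilon_k$ increases with $k$, and that $\alpha_1,\alpha_2\in[0,1)$ because $0\le\rho<1$ in (18).

*Mean.* By (15), the first recursion in (17) acquires the term $-\beta\boldsymbol r_k$, where $\boldsymbol r_k=\mathbb E[(h_k'-\overline h)u_k\boldsymbol x_k\mid\boldsymbol\theta^*]$. This vector is zero-sum and depends only on $\boldsymbol\theta^*$. Therefore, (13) and (20) give

$$\|\boldsymbol r_k\|_{L^2}^2=\mathbb E\big[(h_k'-\overline h)u_k\,\boldsymbol x_k^{\mathsf T}\boldsymbol r_k\big]\le\sqrt2\,\varepsilon_k^2\sqrt{\tfrac2{M-1}}\,\|\boldsymbol r_k\|_{L^2}.$$

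Summing the geometric series bounds the accumulated error by $2\beta\varepsilon_k^2/[\sqrt{M-1}\,(1-\alpha_1)]$. This is the first claim.

*MSD.* By (16) and (20), the second recursion in (17) acquires a term of size at most $4\beta\varepsilon_k^3$. The accumulated error is at most $4\beta\varepsilon_k^3/(1-\alpha_2)=(M-1)\varepsilon_k^3/\overline\psi$, which implies the second claim.

*Loss.* We have

$$\mathbb E\ell_k=\ell_{\min}+\frac{\overline h}{M-1}\,d_k+\tfrac12\mathbb E\big[(h_k''-\overline h)u_k^2\big].$$

The second claim and (20) now give the third. ∎

As an example, fix $\eta$ and $T$, and let $\beta\to0$ with $v$ proportional to $\beta$. For $k\le TM/\beta$, a range covering any prescribed number of time constants, $\varepsilon_k^2=O(\beta)$. Meanwhile, $\hat d_k\ge(M-1)\min(v,\beta/2)$. The MSD and the excess loss thus have relative error $O(\sqrt\beta)$, uniformly in $M$. The same holds for the error of the mean relative to $\|\boldsymbol\theta^*\|_{L^2}$.

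The bounds are not informative as $k\to\infty$, or for the values $v>1$ found in the volleyball data of [8]. The agreement reported there remains an empirical finding.

## 6. Concluding remarks

We proved the learning curves of [8], under the hypotheses used there, by tracking the gap between the opponents' errors. The main points are the following.

- The mean, MSD, variance, and loss all follow from the scalar update (11) and the count (13).
- The two convergence rates are determined by the first two moments of a single random factor.
- For the unapproximated algorithm, the curves are correct to leading order in balanced leagues with small step sizes, over any fixed number of time constants.

It would be useful to make Theorem 2 uniform in time and to obtain informative bounds for widely spread skills.

## Appendix A. Determination of the constants in (3)

We have $\ell_{\min}=\mathbb E\mathcal H(\zeta_k)$, where $\mathcal H(z)=\ln(1+\exp z)-z\sigma(z)$ satisfies $\mathcal H'(z)=-z\mathcal L(z)$. Each $f\in\{\mathcal L,\mathcal L^2,\mathcal H\}$ is smooth, even, and bounded. Near zero, $f(z)=f(0)[1-z^2/(2w)]+O(z^4)$, where

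$$(f(0),w)=(1/4,\,2),\qquad(1/16,\,1),\qquad(\ln2,\,4\ln2),$$

respectively. Consequently, $|f(z)-f(0)\exp(-z^2/(2w))|\le Cz^4$ for all $z$, with an absolute constant $C$. For $\zeta_k\sim\mathcal N(\eta,2v)$, a Gaussian integral then gives

$$\mathbb Ef(\zeta_k)=f(0)\sqrt{\frac{w}{w+2v}}\,\exp\!\left[-\frac{\eta^2}{2(w+2v)}\right]+O(v^2+\eta^4).$$

The leading terms are the three Laplace approximations of [8, App. A].

## Appendix B. Determination of (19)

Write (11) as $u_k^+=a+\xi$, where $a=(1-2\beta h_k')u_k$ and $\xi=2\beta g_k$. Then $|a|\le|u_k|$. Let $\mathbb E_k$ denote expectation over the outcome of game $k$ only. We have $\mathbb E_k\xi=0$, $\mathbb E_k\xi^2\le\beta^2$, and $\mathbb E_k\xi^4\le4\beta^4$. Using $4a\xi^3\le2a^2\xi^2+2\xi^4$, we obtain

$$\mathbb E_k(u_k^+)^2\le u_k^2+\beta^2,\qquad \mathbb E_k(u_k^+)^4\le u_k^4+8\beta^2u_k^2+12\beta^4 .$$

The first inequality and (12) give $d_k\le(M-1)v+k\beta^2/2$. By (14), $\mathbb Eu_k^2\le2v+k\beta^2/(M-1)\le2\varepsilon_k^2$.

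The fourth powers of the opponents' errors add up to $(s_k^4+6s_k^2u_k^2+u_k^4)/8$. Since $s_k$ is preserved, the conditional expected increase of this sum is at most

$$\beta^2(s_k^2+u_k^2)+\tfrac32\beta^4 .$$

By A.2, $\mathbb E(s_k^2+u_k^2)=4d_k/M$. Let $q_k=M^{-1}\sum_m\mathbb Ee_{k,m}^4$ and $n=k/M$. Summing over the first $k$ games, with $q_0\le3v^2$, yields

$$q_k\le3v^2+n\left[4\beta^2\left(v+\tfrac12n\beta^2\right)+\tfrac32\beta^4\right]\le3\varepsilon_k^4 .$$

Finally, $u_k^4\le8(e_{k,i_k}^4+e_{k,j_k}^4)$, so A.2 gives $\mathbb Eu_k^4\le16q_k\le48\varepsilon_k^4$.
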